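\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\hh}{\mathfrak{h}}
\newcommand{\Nobs}{N_{\mathrm{obs}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On the sharp sparsity threshold for random observations\\ of the linear two-dimensional shallow water equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kevlahan, Khan and Protas gave a Nyquist-like condition on the spacing of observation points under which data assimilation recovers the initial condition of the linear one-dimensional shallow water equations (SWE). They expected it to extend to two dimensions. We show that for random networks in the plane the exact condition is instead of M\"untz type. We consider noise-free height observations of linear waves released from rest, over a smooth bottom that is flat outside a bounded set. The observation points are independent, and the $j$th is uniformly distributed in the disc $|x|<r_j$, where $r_j\uparrow\infty$. If $\sum 1/r_j=\infty$, then almost surely records of finite length determine every square-integrable initial condition. If $\sum 1/r_j<\infty$, then almost surely every band of wavenumbers contains waves that vanish at all the points for all time. In particular, there is a network with only $O(R/\log R)$ points within distance $R$, and with spacing tending to infinity, that resolves all wavelengths. Over a flat bottom the lower bound extends to any layout whose reciprocal distances are summable, after random displacements that are small compared with those distances. We also estimate, sharply for radial data over a flat bottom, the energy that gradient descent recovers from a finite random network.
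\end{abstract}

\section{Introduction}\label{sec:intro}

This paper asks how sparse a network of wave height sensors can be if it is to determine the initial condition of a long wave, such as a tsunami, in an unbounded two-dimensional ocean. We find the exact threshold for a class of random networks in the linear setting.

Our starting point is the work of Kevlahan, Khan and Protas~\cite{KKP} on the one-dimensional problem. For band-limited $L^2$ initial conditions, their sufficient condition for variational data assimilation to succeed is that two of the observation points be less than half of the shortest wavelength apart. They suggested that a Nyquist-like condition should also apply in two dimensions. Khan and Kevlahan~\cite{KK} later studied this numerically, with points on lines, grids and circles.

In two dimensions each frequency carries infinitely many independent waves, instead of two. No finite network, whatever its spacing, therefore determines all band-limited $L^2$ initial conditions (see Section~\ref{sec:analytic}). The quantity of interest is the growth of $n(R)$, the number of observation points in the disc $B_R=\{|x|<R\}$. Over a flat bottom, classical sampling arguments provide two constructions. Poisson summation shows that a lattice of any mesh is enough, with $n(R)\asymp R^2$. If the wavenumbers are at most $k_{\max}$, two parallel rows sampled at the Nyquist rate are enough, with $n(R)\asymp k_{\max}R$.

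The closest rigorous work concerns injectivity sets for circular means, which is the flat-bottom problem with unlimited records; see~\cite{AK}. Agranovsky and Quinto~\cite{AQ} proved that a set fails to determine \emph{compactly supported} data exactly when it is contained in the union of a finite set and a Coxeter system of lines. For such data, arbitrarily sparse infinite sets can succeed. For data in $L^p(\RR^2)$ with $p\le4$, Agranovsky, Berenstein and Kuchment~\cite{ABK} proved that the boundary of a bounded domain is an injectivity set. Neither result gives a density threshold in $L^2$, the space used in~\cite{KKP}.

At a single frequency the question is related to Heisenberg uniqueness pairs~\cite{HM} for the circle, which have been studied mainly for lines and curves~\cite{Lev,Sjolin,FGJ}. Discrete examples for the parabola are given in~\cite{GR}. Landau's density theorem~\cite{Landau} and the random sampling results of Bass and Gr\"ochenig~\cite{BG} concern stable sampling for spectra of positive measure, and do not cover the networks of zero density considered here.

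We work with the linear system
\begin{equation}\label{eq:SWE}
\eta_t+\nabla\cdot(H\mathbf u)=0,\qquad \mathbf u_t+\nabla\eta=0,\qquad
\eta(x,0)=\phi(x),\quad \mathbf u(x,0)=0,
\end{equation}
where $x\in\RR^2$ and $\phi\in L^2(\RR^2)$. Throughout, the depth $H(x)$ is known, smooth and positive, and equals $1$ outside a bounded set. The surface height $\eta$ is recorded without noise at points $x_1,x_2,\dots$. Our main model for these points is
\begin{equation}\label{eq:model}
x_j\ \text{independent},\qquad x_j\ \text{uniformly distributed in } B_{r_j},\qquad 1\le r_1\le r_2\le\cdots\to\infty .
\end{equation}
No further regularity of the sequence $(r_j)$ is assumed.

We prove that such a network determines every $\phi\in L^2(\RR^2)$ with probability one if
\begin{equation}\label{eq:muntz}
\sum_j\frac1{r_j}=\infty,
\end{equation}
and with probability zero otherwise. Since $|x_j|^{-1}\ge r_j^{-1}$ and $\EE|x_j|^{-1}=2r_j^{-1}$, condition~\eqref{eq:muntz} is almost surely equivalent to $\sum_j|x_j|^{-1}=\infty$. It involves neither a wavelength nor the bathymetry. To our knowledge, neither this threshold nor the existence of a successful network with $n(R)=o(R)$ was previously known, even for a flat bottom.

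Section~\ref{sec:assimil} sets up the assimilation problem and Section~\ref{sec:analytic} separates it by wavenumber. Section~\ref{sec:suff} proves that~\eqref{eq:muntz} is sufficient. Section~\ref{sec:nec} proves that it is necessary and, for a flat bottom, extends the lower bound to randomly displaced versions of arbitrary layouts. Finite networks are treated in Section~\ref{sec:finite}, and Section~\ref{sec:concl} contains the conclusions.

\section{Data assimilation for the two-dimensional shallow water equations}\label{sec:assimil}

The height in~\eqref{eq:SWE} is $\eta(\cdot,t)=\cos(t\sqrt L)\phi$, where $L=-\nabla\cdot H\nabla$ is self-adjoint and non-negative in $L^2(\RR^2)$. We allow complex $\phi$, which is harmless because $L$ is real. Elliptic regularity and the Sobolev embedding show that functions in the domain of $L$ are continuous and satisfy
\begin{equation}\label{eq:sob}
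\sup_x|f(x)|\le C\|(1+L)f\|.
\end{equation}
For any $\phi\in L^2$, the \emph{record} at $x$ is therefore well defined as the distribution in time
\[
\chi\mapsto\Big(\int\chi(t)\,\eta(\cdot,t)\,dt\Big)(x).
\]
We say that $\phi$ has \emph{spectrum in} $I$ if $\phi=1_I(\sqrt L)\phi$. For $H\equiv1$ this means that $\widehat\phi(\xi)=0$ when $|\xi|\notin I$. If $I$ is bounded, then $\eta$ is smooth in $x$ and entire in $t$.

A network with record lengths $T_j>0$ is \emph{determining} if $\phi=0$ is the only element of $L^2(\RR^2)$ whose record at $x_j$ vanishes on $(0,T_j)$ for every $j$. An initial condition is \emph{invisible} if all its records vanish on the whole time axis. A network is \emph{blind in every band} if, for all $0<a<b$, the invisible initial conditions with spectrum in $[a,b]$ form a space of infinite dimension.

These notions decide the outcome of the assimilation. We use the notation of~\cite{KKP}. Let the true initial condition $\phi^{(t)}$ and the starting guess $\phi^{(g)}$ belong to the space $X$ of functions with spectrum in $[0,k_{\max}]$. Choose weights $w_j>0$ with $\sum w_jT_j<\infty$ and minimize over $X$ the functional
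\[
\J(\phi)=\frac12\sum_jw_j\int_0^{T_j}\big|\eta^{(f)}(x_j,t)-y_j^{(o)}(t)\big|^2dt .
\]
Here $\eta^{(f)}$ is the solution generated by $\phi$, and $y^{(o)}_j$ is the record of $\phi^{(t)}$ at $x_j$. By~\eqref{eq:sob}, $\nabla\J(\phi)=\Lambda(\phi-\phi^{(t)})$ for a bounded operator $\Lambda\ge0$ on $X$. By analyticity in time, $\ker\Lambda$ consists of the invisible elements of $X$.

Let $\Pi$ be the orthogonal projection onto $\ker\Lambda$ and let $0<\gamma<2/\|\Lambda\|$. By the spectral theorem, the gradient descent iterates $\phi^{(n+1)}=\phi^{(n)}-\gamma\nabla\J(\phi^{(n)})$, started from $\phi^{(g)}$, converge in $L^2$ to
\begin{equation}\label{eq:limit}
\phi^{(b)}=\phi^{(t)}+\Pi\big(\phi^{(g)}-\phi^{(t)}\big).
\end{equation}
Thus a determining network gives $\phi^{(b)}=\phi^{(t)}$ for every $k_{\max}$ and every starting guess. If the network is blind in every band, then no algorithm recovers all of $X$, however small $k_{\max}$ is.

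\section{Analytic description of the invisible waves}\label{sec:analytic}

Let $\hh=L^2(S^1,d\omega/2\pi)$. Inner products are linear in the first argument, and $v\otimes v$ denotes the operator $g\mapsto\ip gv v$. We use the classical eigenfunction expansion for $L$; see~\cite{Leis}, and~\cite{Wilcox} for the analogous case of obstacles. For $k>0$ and $\omega\in S^1$ there is a unique solution $e(x,k,\omega)$ of $(L-k^2)e=0$ such that $e-e^{ikx\cdot\omega}$ is outgoing. It is jointly continuous, and
\begin{equation}\label{eq:scat}
|e(x,k,\omega)-e^{ikx\cdot\omega}|\le C(1+|x|)^{-1/2}
\end{equation}
uniformly for $\omega\in S^1$ and for $k$ in compact subsets of $(0,\infty)$. The transform
\[
\widetilde\phi(k)(\omega)=(2\pi)^{-1/2}\int\phi(x)\,\overline{e(x,k,\omega)}\,dx
\]
extends to a unitary map of $L^2(\RR^2)$ onto $L^2((0,\infty),k\,dk;\hh)$, under which $L$ becomes multiplication by $k^2$. For $H\equiv1$ this is the Fourier transform in polar coordinates.

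Write $e_x(k)=\overline{e(x,k,\cdot)}\in\hh$. If $\phi$ has spectrum in a compact subset of $(0,\infty)$, or if $H\equiv1$ and $\phi\in X$, then for all $x$ and $t$
\begin{equation}\label{eq:rep}
\eta(x,t)=(2\pi)^{-1/2}\int_0^\infty\cos(kt)\,\ip{\widetilde\phi(k)}{e_x(k)}\,k\,dk .
\end{equation}
Such a $\phi$ is therefore invisible if and only if
\begin{equation}\label{eq:null}
\widetilde\phi(k)\in\N(k):=\{e_{x_1}(k),e_{x_2}(k),\dots\}^\perp\qquad\text{for almost every }k .
\end{equation}

\begin{lemma}\label{lem:blind}
\emph{(i)} Suppose that a random network satisfies $\PP(\N(k)\ne\{0\})=1$ for each $k>0$. Then it is almost surely blind in every band.

\emph{(ii)} Let $P$ be a random orthogonal projection, and let $g_n$ be deterministic unit vectors tending weakly to zero. If $\EE\|Pg_n\|^2\le\epsilon$ for all $n$, then $\PP(\dim\ker P<\infty)\le\epsilon$.
\end{lemma}

\begin{proof}
(i) The projection $Q(k)$ onto $\N(k)$ is the strong limit of $(I+n\sum_j2^{-j}e_{x_j}(k)\otimes e_{x_j}(k))^{-1}$ as $n\to\infty$. It is therefore jointly measurable in $k$ and the network. By Fubini's theorem, almost surely $Q(k)\ne0$ for almost every $k$. Fix such a network and an interval $[a,b]$. Some element $g$ of an orthonormal basis of $\hh$ has $Q(k)g\neq0$ on a subset of $[a,b]$ of positive measure. The functions $\widetilde\phi(k)=\alpha(k)Q(k)g$, with $\alpha$ bounded and supported in $[a,b]$, satisfy~\eqref{eq:null} and form a space of infinite dimension.

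(ii) If $\ker P$ has finite dimension, then $\|Pg_n\|\to1$. Apply Fatou's lemma.
\end{proof}

Since $\hh$ has infinite dimension, part (i) shows in particular that every finite network is blind in every band.

\section{A sufficient condition for recovering the true initial condition}\label{sec:suff}

The first half of our main result is the following.

\begin{theorem}\label{thm:suff}
Let the points $x_j$ be as in~\eqref{eq:model}, with $\sum_j1/r_j=\infty$, and let $\delta>0$. Then almost surely the network, with record lengths $T_j=\delta r_j$, is determining.
\end{theorem}

The difficulty is that the exceptional event must not depend on $\phi$. We deal with it by a Borel--Cantelli lemma for operators. Its proof combines the energy decrement familiar from the randomized Kaczmarz method~\cite{SV} with a sum over pivotal indices, as in Russo's formula~\cite{Russo}.

\begin{lemma}\label{lem:BC}
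Let $A_j:Y\to Y_j$ be independent, strongly measurable random operators between separable Hilbert spaces, with $\|A_j\|\le1$. If $\sum_j\EE\|A_jh\|^2=\infty$ for every non-zero $h\in Y$, then $\bigcap_j\ker A_j=\{0\}$ almost surely.
\end{lemma}

\begin{proof}
For $S\subset\mathbb N$ let $Q_S$ be the orthogonal projection onto $\bigcap_{j\in S}\ker A_j$, with $Q_\emptyset=I$. These projections are measurable by the limit formula used in Lemma~\ref{lem:blind}. Let $\tau_j$ be uniform on $[0,1]$, independent of each other and of the operators, and put $S_t=\{j:\tau_j\le t\}$. Fix $f\in Y$ and define
\[
\Delta_j(t)=\|Q_{S_t\setminus\{j\}}f-Q_{S_t\cup\{j\}}f\|^2=\|Q_{S_t\setminus\{j\}}f\|^2-\|Q_{S_t\cup\{j\}}f\|^2 .
\]
The function $F(t)=\|Q_{S_t}f\|^2$ is non-increasing, with values in $[0,\|f\|^2]$. For $t<\tau_j$ we have $S_t\subset S_{\tau_j}\setminus\{j\}$, so $\Delta_j(\tau_j)\le F(\tau_j-)-F(\tau_j)$. The $\tau_j$ are almost surely distinct, and hence $\sum_j\Delta_j(\tau_j)\le\|f\|^2$. The function $\Delta_j(\cdot)$ does not depend on $\tau_j$, so taking expectations gives
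\begin{equation}\label{eq:pivotal}
\int_0^1\sum_j\EE\Delta_j(t)\,dt\le\|f\|^2 .
\end{equation}

Consider the deterministic seminorms $q_j(h)=(\EE\|A_jh\|^2)^{1/2}\le\|h\|$. The operator $A_j$ is independent of $Q_{S_t\setminus\{j\}}$, and $A_jQ_{S_t\cup\{j\}}=0$. Therefore
\[
\EE\,q_j(Q_{S_t\setminus\{j\}}f)^2=\EE\|A_jQ_{S_t\setminus\{j\}}f\|^2\le\EE\Delta_j(t).
\]
The set $S_t$ equals either $S_t\setminus\{j\}$ or $S_t\cup\{j\}$. In both cases $q_j(Q_{S_t}f)\le q_j(Q_{S_t\setminus\{j\}}f)+\Delta_j(t)^{1/2}$, and so
\[
\EE\,q_j(Q_{S_t}f)^2\le4\,\EE\Delta_j(t).
\]
By~\eqref{eq:pivotal} there is a $t$ for which $\sum_jq_j(Q_{S_t}f)^2<\infty$ almost surely. The hypothesis forces $Q_{S_t}f=0$, and hence $Q_{\mathbb N}f=0$, almost surely. It remains to let $f$ range over a countable dense subset of $Y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:suff}]
Shortening the records if necessary, we may assume that $\delta\max\sqrt H\le1$.

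\emph{Step 1: filtering the records.} By~\eqref{eq:scat}, $\sup_x\|e_x(k)\|$ is locally bounded on $(0,\infty)$. Summing bump functions with sufficiently small coefficients, we obtain an even Schwartz function $m$ such that
\[
m(k)>0\quad\text{and}\quad k\,m(k)^2\sup_x\|e_x(k)\|^2\le1\qquad\text{for all }k>0 .
\]
Formula~\eqref{eq:rep} and Plancherel's theorem for the cosine transform give, for every $x$,
\begin{equation}\label{eq:smooth}
\int_0^\infty\big|\big(m(\sqrt L)\eta(\cdot,t)\big)(x)\big|^2dt\le\tfrac14\|\phi\|^2 .
\end{equation}
This holds first for $\phi$ with spectrum in a compact subset of $(0,\infty)$. It extends to all $\phi\in L^2$ by density, \eqref{eq:sob} and Fatou's lemma.

Write $m(k)=\int\psi(s)\cos(ks)\,ds$, with $\psi$ an even Schwartz function. Take an even $\theta\in C_c^\infty(-\frac14,\frac14)$ equal to $1$ near $0$, and set
\[
\psi_j(s)=\psi(s)\theta(s/T_j),\qquad m_j(k)=\int\psi_j(s)\cos(ks)\,ds .
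\]
The function $\psi-\psi_j$ and its second derivative are $O(1/T_j)$ in $L^1$, so
\begin{equation}\label{eq:mj}
(1+k^2)\,|m_j(k)-m(k)|\le C/T_j .
\end{equation}
Let $I_j=(T_j/4,3T_j/4)$ and define $A_j:L^2(\RR^2)\to L^2(I_j)$ by
\[
(A_j\phi)(t)=\big(m_j(\sqrt L)\eta(\cdot,t)\big)(x_j).
\]
This is the convolution of the record at $x_j$ with $\psi_j$. Hence $A_j\phi=0$ whenever that record vanishes on $(0,T_j)$. The $A_j$ are independent. By~\eqref{eq:sob}, \eqref{eq:smooth} and~\eqref{eq:mj} we have $\|A_j\|\le\frac12+CT_j^{-1/2}$, which is bounded uniformly in $j$ and $x_j$.

\emph{Step 2: the mean observed energy.} Let $\phi\ne0$, so that $h=m(\sqrt L)\phi\neq0$. Since $x_j$ is uniform in $B_{r_j}$,
\[
\EE\|A_j\phi\|^2=\frac1{\pi r_j^2}\int_{I_j}\big\|\cos(t\sqrt L)\,m_j(\sqrt L)\phi\big\|^2_{L^2(B_{r_j})}\,dt .
\]
By~\eqref{eq:mj}, $m_j(\sqrt L)\phi\to h$ in $L^2$. In a time $t\in I_j$ waves travel a distance at most $3r_j/4$, so
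\[
\sup_{t\in I_j}\|\cos(t\sqrt L)h\|_{L^2(|x|>r_j)}\le\|h\|_{L^2(|x|>r_j/4)}\to0 .
\]
Finally, the mean of $\cos^2(kt)$ over $I_j$ tends to $\frac12$ for every $k>0$. By dominated convergence, the mean of $\|\cos(t\sqrt L)h\|^2$ over $I_j$ tends to $\frac12\|h\|^2$. As $|I_j|=\delta r_j/2$, we obtain
\[
r_j\,\EE\|A_j\phi\|^2\to\frac{\delta}{4\pi}\|h\|^2>0 .
\]
Thus $\sum_j\EE\|A_j\phi\|^2=\infty$. Lemma~\ref{lem:BC}, applied to a fixed multiple of the $A_j$, completes the proof.
\end{proof}

Step 2 explains the form of the condition. A wave spends a time of order $r_j$ in a region whose area is of order $r_j^2$. On average the $j$th point therefore captures a fraction of order $1/r_j$ of its energy. The sum of these fractions can diverge even when the points become very far apart.

\begin{corollary}\label{cor:sparse}
For every $\ell>0$ there is a determining network, with records of finite length, in which $n(R)=O(R/\log R)$, all mutual distances are at least $\ell$, and the distance from $x_j$ to its nearest neighbour tends to infinity.
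\end{corollary}

\begin{proof}
Take $r_j=j\log j$ for $j\ge2$. By Theorem~\ref{thm:suff}, almost surely every tail $(x_j)_{j>J}$ is determining. For every $d>0$,
\[
\sum_{i<j}\PP(|x_i-x_j|<d)\le d^2\sum_j j/r_j^2<\infty,
\]
so almost surely only finitely many pairs are closer than $d$. The mean of $n(R)$ is $\sum_j\min(1,R^2/r_j^2)=O(R/\log R)$, and its variance is no larger than its mean. Chebyshev's inequality and the Borel--Cantelli lemma along $R=2^i$ give $n(R)=O(R/\log R)$ almost surely. A sufficiently late tail has all the stated properties.
\end{proof}

\section{Necessary conditions for recovering the true initial condition}\label{sec:nec}

\subsection{Independent observation points}

We now show that Theorem~\ref{thm:suff} cannot be improved, even with unlimited records and initial conditions confined to a narrow band.

\begin{theorem}\label{thm:nec}
Let the points $x_j$ be as in~\eqref{eq:model}, with $\sum_j1/r_j<\infty$. Then almost surely the network is blind in every band.
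\end{theorem}

It is not enough to show that the observed energy is small. If the vectors $e_{x_j}(k)$ were nearly dependent, small observations could still carry complete information. The next estimate rules this out.

\begin{lemma}\label{lem:proj}
Fix $k>0$. Let $1\le r_1\le r_2\le\cdots$ be a finite or infinite sequence, and let the $x_j$ be independent and uniform in $B_{r_j}$. Let $P$ be the orthogonal projection onto the closed span of the vectors $e_{x_j}(k)$. Then
\[
\EE\|Pg\|^2\le C\,\|g\|^2\sum_j\frac1{r_j}\qquad\text{for all }g\in\hh,
\]
where $C$ depends only on $k$ and $H$.
\end{lemma}

\begin{proof}
Write $e_x=e_x(k)$, $W_g(x)=\ip g{e_x}$ and $s=\sum_j1/r_j$. We may assume that $s$ is smaller than a constant depending on $k$ and $H$, since otherwise the claim is trivial. By~\eqref{eq:scat}, $\|e_x\|\le C$ everywhere and $\|e_x\|^2\ge\frac34$ outside a fixed disc.

For $r\ge1$ we have
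\begin{equation}\label{eq:restr}
\int_{B_r}|W_g|^2\le Cr\|g\|^2,\qquad \int_{\RR^2}|W_g|^6\le C\|g\|^6,\qquad \int_{B_r}|W_g|^4\le Cr^{1/2}\|g\|^4 .
\end{equation}
For $H\equiv1$ the first two are the Agmon--H\"ormander estimate~\cite{AH} and the Stein--Tomas inequality~\cite{Stein} for the circle. By~\eqref{eq:scat}, the bathymetry changes $W_g$ by at most $C\|g\|(1+|x|)^{-1/2}$, and this function satisfies the same two bounds. The third bound follows from the other two by the Cauchy--Schwarz inequality.

\emph{Step 1: adding one point at a time.} Let $Q_i$ be the projection onto $\{e_{x_1},\dots,e_{x_i}\}^\perp$, with $Q_0=I$. Let $\F_i$ be the $\sigma$-algebra generated by $x_1,\dots,x_i$, and put
\[
Z_i(g)=|\ip{Q_{i-1}g}{e_{x_i}}|^2 .
\]
The first bound in~\eqref{eq:restr} gives
\begin{equation}\label{eq:mean}
\EE[Z_i(g)\mid\F_{i-1}]\le C\|g\|^2/r_i .
\end{equation}
Whenever $Q_{i-1}e_{x_i}\ne0$, the Gram--Schmidt formula gives
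\begin{equation}\label{eq:GS}
\|Q_{i-1}g\|^2-\|Q_ig\|^2=\frac{Z_i(g)}{\|Q_{i-1}e_{x_i}\|^2}\qquad\text{for all }g\in\hh .
\end{equation}
Let $G$ be the event that, for every $j$,
\begin{equation}\label{eq:good}
\|e_{x_j}\|^2\ge\tfrac34\qquad\text{and}\qquad\sum_{i<j}Z_i(e_{x_j})\le\tfrac18 .
\end{equation}
On $G$, all the denominators in~\eqref{eq:GS} are at least $\frac12$. Indeed, if this is true for $i<j$, then summing~\eqref{eq:GS} with $g=e_{x_j}$ gives $\|Q_{j-1}e_{x_j}\|^2\ge\frac34-2\cdot\frac18=\frac12$. Hence $\|Pg\|^2\le2\sum_iZ_i(g)$ on $G$, and~\eqref{eq:mean} yields
\begin{equation}\label{eq:reduce}
\EE\|Pg\|^2\le\big(Cs+\PP(G^c)\big)\|g\|^2 .
\end{equation}

\emph{Step 2: the probability of $G^c$.} For a fixed $x\in\RR^2$ put
\[
z_i(x)=Z_i(e_x),\qquad v_i(x)=\EE[z_i(x)^2\mid\F_{i-1}]=\frac1{\pi r_i^2}\int_{B_{r_i}}|\ip{Q_{i-1}e_x}{e_y}|^4dy .
\]
The third bound in~\eqref{eq:restr} gives $v_i(x)\le Cr_i^{-3/2}$. As a function of $x$, we have $z_i=|W_g|^2$ with $g=Q_{i-1}e_{x_i}$. Thus $z_i\le C$, and the second bound in~\eqref{eq:restr} gives $\int z_i^3\,dx\le C$. By Jensen's inequality, also $\int v_i^{3/2}dx\le C$. It follows that
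\[
\int z_i^9\,dx\le C,\qquad \int v_i^{9/2}dx\le(\sup v_i)^3\int v_i^{3/2}dx\le Cr_i^{-9/2}.
\]
Minkowski's inequality now gives $\|\sum_iv_i\|_{L^{9/2}(\RR^2)}\le Cs$.

The Burkholder--Rosenthal inequality~\cite[Theorem~21.1]{Burkholder} states that, for $p\ge2$, martingale differences $d_i$ satisfy
\[
\EE\Big|\sum_id_i\Big|^p\le C_p\,\EE\Big(\sum_i\EE[d_i^2\mid\F_{i-1}]\Big)^{p/2}+C_p\sum_i\EE|d_i|^p .
\]
We apply it with $p=9$ and $d_i=z_i(x)-\EE[z_i(x)\mid\F_{i-1}]$. By~\eqref{eq:mean}, the conditional means have sum at most $Cs$, which we may assume is at most $\frac1{16}$. Markov's inequality then gives
\[
\PP\Big(\sum_{i<j}z_i(x)>\tfrac18\Big)\le C\,\EE\Big(\sum_{i<j}v_i(x)\Big)^{9/2}+C\sum_{i<j}\EE\,z_i(x)^9 .
\]
The integral of the right-hand side over $x\in\RR^2$ is at most $Cj$. The point $x_j$ is independent of $\F_{j-1}$ and has density at most $1/(\pi r_j^2)$. So the second condition in~\eqref{eq:good} fails with probability at most $Cj/r_j^2$. The first fails with probability at most $C/r_j^2$. Since the radii are non-decreasing, $j/r_j\le s$, and therefore
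\[
\PP(G^c)\le C\sum_j\frac j{r_j^2}\le Cs^2 .
\]
Together with~\eqref{eq:reduce}, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nec}]
Fix $k$ and $J$. Apply Lemma~\ref{lem:proj} to the points with $j>J$, and then Lemma~\ref{lem:blind}(ii) to an orthonormal basis of $\hh$. With probability at least $1-C\sum_{j>J}1/r_j$, the space $\{e_{x_j}(k):j>J\}^\perp$ has infinite dimension. The first $J$ points impose only $J$ further linear conditions, so in that case $\N(k)\neq\{0\}$. Let $J\to\infty$ and apply Lemma~\ref{lem:blind}(i).
\end{proof}

\subsection{Arbitrary layouts over a flat bottom}

In view of the one-dimensional result, one might try to beat the threshold by arranging the points in close pairs or in carefully designed arrays. The next theorem allows arrays of any size and shape. Only their positions along one direction are random.

\begin{theorem}\label{thm:arrays}
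Let $H\equiv1$. For $l\ge0$, let $\Gamma_l\subset\RR^2$ be any set of $n_l<\infty$ points, and let $\sigma_l>0$ satisfy $\sum_ln_l/\sigma_l<\infty$. Let the $U_l$ be independent and uniform on $[0,\sigma_l]$. Then almost surely the network $\bigcup_l\big(\Gamma_l+(U_l,0)\big)$ is blind in every band.
\end{theorem}

We enlarge the network until its law is invariant under horizontal translations, and then count dimensions per unit length. The count is in the spirit of Landau~\cite{Landau}, and uses the mass transport principle~\cite{BLPS}.

\begin{proof}
Fix $k>0$, and let $V\subset L^2(\RR)$ consist of the functions whose Fourier transform is supported in $[-k/2,k/2]$. For $x=(s,z)\in\RR^2$ define $\kappa_x\in V$ by
\[
\ip f{\kappa_x}=(2\pi)^{-1/2}\int_{-k/2}^{k/2}\widehat f(\xi)\,e^{i(s\xi+z\sqrt{k^2-\xi^2})}d\xi .
\]
The substitution $\xi=k\cos\vartheta$ shows that for each non-zero $f\in V$ there is a non-zero $g\in\hh$ with $\ip f{\kappa_x}=\ip g{e_x(k)}$ for all $x$. We also have
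\[
\ip f{\kappa_{(s,0)}}=f(s),\qquad\|\kappa_x\|^2=\frac k{2\pi},\qquad\kappa_{x+(a,0)}=\kappa_x(\cdot-a).
\]

For $J<M$, consider the following set, counted with multiplicity:
\[
\Gamma^*=\bigcup_{J<l\le M}\ \bigcup_{p\in\mathbb Z}\big(\Gamma_l+(U_l+p\sigma_l,0)\big).
\]
Its law is invariant under horizontal translations. The mean number of its points in the strip $\Sigma_a=[a,a+1)\times\RR$ is at most $D_J=\sum_{l>J}n_l/\sigma_l$.

The operator $S=\sum_{x\in\Gamma^*}\kappa_x\otimes\kappa_x$ is bounded on $V$. This is because $\Gamma^*$ is a finite union of horizontal arithmetic progressions, and sampling on an arithmetic progression maps $V$ boundedly into $\ell^2$. For $\epsilon>0$ and $x\in\Gamma^*$, put $f_x=(S+\epsilon)^{-1/2}\kappa_x$. Then
\[
\sum_{x\in\Gamma^*}f_x\otimes f_x=S(S+\epsilon)^{-1}\le I,
\]
and in particular $\|f_x\|\le1$. By translation invariance,
\[
\rho=\EE\ip{S(S+\epsilon)^{-1}\kappa_{(s,0)}}{\kappa_{(s,0)}}=\EE\sum_{x\in\Gamma^*}|f_x(s)|^2
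\]
does not depend on $s$. For the same reason,
\[
\nu(a,b)=\EE\sum_{x\in\Gamma^*\cap\Sigma_a}\int_b^{b+1}|f_x(s)|^2ds\qquad(a,b\in\mathbb Z)
\]
depends only on $b-a$. Therefore
\[
\rho=\sum_a\nu(a,0)=\sum_b\nu(0,b)=\EE\sum_{x\in\Gamma^*\cap\Sigma_0}\|f_x\|^2\le D_J .
\]

As $\epsilon\downarrow0$, the operator $S(S+\epsilon)^{-1}$ increases to the projection onto the closed span of $\{\kappa_x:x\in\Gamma^*\}$. Let $P_J$ be the projection onto the closed span of the $\kappa_x$ with $x\in\bigcup_{l>J}(\Gamma_l+(U_l,0))$. Letting first $\epsilon\downarrow0$ and then $M\to\infty$, we obtain
\[
\EE\|P_J\kappa_{(s,0)}\|^2\le D_J\qquad\text{for every }s .
\]
The vectors $\kappa_{(s,0)}$ tend weakly to zero as $s\to\infty$. By Lemma~\ref{lem:blind}(ii), $\ker P_J$ has infinite dimension with probability at least $1-2\pi D_J/k$. The arrays with $l\le J$ impose finitely many further conditions, so in that case $\N(k)\ne\{0\}$. Let $J\to\infty$ and apply Lemma~\ref{lem:blind}(i).
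\end{proof}

\begin{corollary}\label{cor:layout}
Let $H\equiv1$, and let $(x_j)$ be any network with $\sum_j(1+|x_j|)^{-1}<\infty$. Then there are numbers $\sigma_l=o(2^l)$ with the following property. If the points in each annulus $2^l\le1+|x|<2^{l+1}$ are translated together horizontally, by independent amounts uniform on $[0,\sigma_l]$, the resulting network is almost surely blind in every band.
\end{corollary}

\begin{proof}
If the $l$th annulus contains $n_l$ points, then $\sum_ln_l2^{-l}<\infty$. Choose $\epsilon_l\to0$ so slowly that $\sum_ln_l2^{-l}/\epsilon_l<\infty$, and apply Theorem~\ref{thm:arrays} with $\sigma_l=\epsilon_l2^l$.
\end{proof}

These displacements preserve all distances within each annulus. A network can therefore be blind in every band even though each of its points has a neighbour within any prescribed distance.

\section{Reconstruction from finitely many observation points}\label{sec:finite}

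No finite network is determining, but the same methods measure how much of a given initial condition it recovers. In this section $\widehat\phi$ is the unitary Fourier transform.

\begin{theorem}\label{thm:finite}
Let $H\equiv1$, and let $\Nobs\ge1$ points be independent and uniform in $B_R$. Let $\phi^{(t)}\in X$, and let $\phi^{(b)}$ be the limit~\eqref{eq:limit} obtained from the starting guess $\phi^{(g)}=0$. There are absolute constants $c,C>0$ such that
\begin{equation}\label{eq:upper}
\EE\|\phi^{(b)}\|^2\le C\int_{\RR^2}\min\Big(1,\frac{\Nobs}{|\xi|R}\Big)\,|\widehat{\phi^{(t)}}(\xi)|^2d\xi
\end{equation}
and, if $\phi^{(t)}$ is radial about the origin,
\begin{equation}\label{eq:lower}
\EE\|\phi^{(t)}-\phi^{(b)}\|^2\le\int_{\RR^2}\Big(1+\frac{c\,\Nobs}{1+|\xi|R}\Big)^{-1}|\widehat{\phi^{(t)}}(\xi)|^2d\xi .
\end{equation}
For radial $\phi^{(t)}$, the two sides of~\eqref{eq:upper} are comparable up to absolute constants.
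\end{theorem}

\begin{proof}
By~\eqref{eq:limit} and~\eqref{eq:null}, $\widetilde{\phi^{(b)}}(k)=P(k)\widetilde{\phi^{(t)}}(k)$, where $P(k)$ projects onto the span of the $e_{x_j}(k)$. Over a flat bottom $e_x(k)=e_{kx}(1)$. When $kR\ge1$, Lemma~\ref{lem:proj}, with wavenumber $1$ and all radii equal to $kR$, gives $\EE\|P(k)g\|^2\le C\Nobs\|g\|^2/(kR)$. Together with $\|P(k)\|\le1$, this proves~\eqref{eq:upper}.

If $\phi^{(t)}$ is radial, then $\widetilde{\phi^{(t)}}(k)$ is a multiple of the constant function $\mathbf 1\in\hh$. Fix $k$. The non-negative operator $\EE\,e_{x_1}\otimes e_{x_1}$ commutes with rotations, so $\mathbf 1$ is an eigenvector. In terms of Bessel functions, its eigenvalue is
\[
\mu=\frac2{R^2}\int_0^RJ_0(kr)^2\,r\,dr=J_0(kR)^2+J_1(kR)^2\ge\frac c{1+kR}.
\]
Let $Q_i$ be as in the proof of Lemma~\ref{lem:proj}, and put $a_i=\EE\|Q_i\mathbf 1\|^2=\EE\ip{Q_i\mathbf 1}{\mathbf 1}$. Since $\|e_x\|=1$, formula~\eqref{eq:GS} and Jensen's inequality give
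\[
a_{i-1}-a_i\ge\EE|\ip{Q_{i-1}\mathbf 1}{e_{x_i}}|^2\ge\mu\,\EE|\ip{Q_{i-1}\mathbf 1}{\mathbf 1}|^2\ge\mu\,a_{i-1}^2 .
\]
Thus $a_i\le a_{i-1}/(1+\mu a_{i-1})$. As $a_0=1$, it follows that $a_i\le1/(1+i\mu)$, which proves~\eqref{eq:lower}. Finally, the mean recovered fraction at wavenumber $k$ is $1-a_{\Nobs}\ge\frac12\min(1,\Nobs\,\mu)$. This is at least an absolute constant times $\min(1,\Nobs/(kR))$.
\end{proof}

For a radial source, the reconstruction thus retains wavenumbers well below $\Nobs/R$ and loses those well above it. Resolving the wavelength $\lambda\le R$ takes of order $R/\lambda$ random points. Their mean spacing is of order $\sqrt{\lambda R}$, which is much larger than the Nyquist spacing $\lambda/2$ when $R\gg\lambda$.

\section{Conclusions}\label{sec:concl}

We have examined how far the sparse observation result of~\cite{KKP} extends to the linear SWE in the plane. For the random networks~\eqref{eq:model}, over any smooth bottom that is flat outside a bounded set, Theorems~\ref{thm:suff} and~\ref{thm:nec} give a complete answer. Almost surely, every $L^2$ initial condition is determined if and only if the sum of the reciprocal distances of the observation points diverges. Closely spaced points are not needed (Corollary~\ref{cor:sparse}). Over a flat bottom they do not lower the threshold either, once the arrays containing them are randomly displaced (Theorem~\ref{thm:arrays}).

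The results have three limitations. First, the lower bounds use randomness. We have not decided whether an exactly positioned network with $\sum_j(1+|x_j|)^{-1}<\infty$ can be determining. Corollary~\ref{cor:layout} shows that, over a flat bottom, any such network would be destroyed by displacements of relative size tending to zero. Secondly, the threshold is for $L^2$ and its band-limited subspaces. Prior knowledge that the source has compact support changes the problem~\cite{AQ}. Thirdly, we have treated exact observations of linear waves, and we make no claim about noise, the rate of convergence of the iteration, or the nonlinear equations.

\begin{thebibliography}{99}

\bibitem{AH} S.~Agmon and L.~H\"ormander, Asymptotic properties of solutions of differential equations with simple characteristics, \emph{J. Analyse Math.} 30 (1976), 1--38.

\bibitem{ABK} M.~Agranovsky, C.~Berenstein and P.~Kuchment, Approximation by spherical waves in $L^p$-spaces, \emph{J. Geom. Anal.} 6 (1996), 365--383.

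\bibitem{AQ} M.~Agranovsky and E.~T.~Quinto, Injectivity sets for the Radon transform over circles and complete systems of radial functions, \emph{J. Funct. Anal.} 139 (1996), 383--414.

\bibitem{AK} G.~Ambartsoumian and P.~Kuchment, On the injectivity of the circular Radon transform arising in thermoacoustic tomography, arXiv:math-ph/0404065.

\bibitem{BG} R.~F.~Bass and K.~Gr\"ochenig, Random sampling of bandlimited functions, \emph{Israel J. Math.} 177 (2010), 1--28.

\bibitem{BLPS} I.~Benjamini, R.~Lyons, Y.~Peres and O.~Schramm, Group-invariant percolation on graphs, \emph{Geom. Funct. Anal.} 9 (1999), 29--66.

\bibitem{Burkholder} D.~L.~Burkholder, Distribution function inequalities for martingales, \emph{Ann. Probab.} 1 (1973), 19--42.

\bibitem{FGJ} A.~Fern\'andez-Bertolin, K.~Gr\"ochenig and P.~Jaming, From Heisenberg uniqueness pairs to properties of the Helmholtz and Laplace equations, arXiv:1711.05520.

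\bibitem{GR} F.~Gon\c{c}alves and J.~P.~G.~Ramos, A note on discrete Heisenberg uniqueness pairs for the parabola, arXiv:2011.04549.

\bibitem{HM} H.~Hedenmalm and A.~Montes-Rodr\'{\i}guez, Heisenberg uniqueness pairs and the Klein--Gordon equation, \emph{Ann. of Math.} 173 (2011), 1507--1527.

\bibitem{KKP} N.~K.-R.~Kevlahan, R.~Khan and B.~Protas, On the convergence of data assimilation for the one-dimensional shallow water equations with sparse observations, arXiv:1802.04393.

\bibitem{KK} R.~A.~Khan and N.~K.-R.~Kevlahan, Data assimilation for the two-dimensional shallow water equations: optimal initial conditions for tsunami modelling, \emph{Ocean Modelling} 174 (2022).

\bibitem{Landau} H.~J.~Landau, Necessary density conditions for sampling and interpolation of certain entire functions, \emph{Acta Math.} 117 (1967), 37--52.

\bibitem{Leis} R.~Leis, \emph{Initial Boundary Value Problems in Mathematical Physics}, Teubner and Wiley, 1986.

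\bibitem{Lev} N.~Lev, Uniqueness theorems for Fourier transforms, \emph{Bull. Sci. Math.} 135 (2011), 134--140.

\bibitem{Russo} L.~Russo, On the critical percolation probabilities, \emph{Z. Wahrsch. Verw. Gebiete} 56 (1981), 229--237.

\bibitem{Sjolin} P.~Sj\"olin, Heisenberg uniqueness pairs and a theorem of Beurling and Malliavin, \emph{Bull. Sci. Math.} 135 (2011), 125--133.

\bibitem{Stein} E.~M.~Stein, \emph{Harmonic Analysis: Real-Variable Methods, Orthogonality, and Oscillatory Integrals}, Princeton University Press, 1993.

\bibitem{SV} T.~Strohmer and R.~Vershynin, A randomized Kaczmarz algorithm with exponential convergence, \emph{J. Fourier Anal. Appl.} 15 (2009), 262--278.

\bibitem{Wilcox} C.~H.~Wilcox, \emph{Scattering Theory for the d'Alembert Equation in Exterior Domains}, Lecture Notes in Mathematics 442, Springer, 1975.

\end{thebibliography}

\end{document}
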